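# Exact Privacy of Securely Aggregated Federated Averaging with Multiple Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

In private federated averaging (FedAvg), each of $Q$ clients takes $E$ noisy gradient steps, and secure aggregation reveals only the average result. When $E=1$, every record is protected by the noise of all $Q$ clients. Published analyses give the same credit for any $E$. We show that this is false for every $Q,E\ge2$, even for convex losses, and we determine the correct guarantee. Treating a whole round as one increment of the server weights, we prove that normal increments are the worst case. This gives the exact worst-case Gaussian differential privacy parameter for strongly convex, convex, smooth non-convex, and arbitrary losses, for all numbers of clients, local steps, and rounds. For convex $L$-smooth losses and learning rate $\eta\le1/L$, the effective number of clients is of order $1+Q/(1+\eta LE)$. For smooth non-convex losses, aggregation saves at most $O(\log Q/(\eta L))$ steps of privacy cost per round. For arbitrary losses, it protects only the last step. We also give a valid accountant for sampled batches and bounds for an observer who sees only the final model.

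## 1 Introduction

Federated learning trains a model on data that stays with the clients. In its standard algorithm, FedAvg (McMahan et al., 2017), the server broadcasts a model, each client improves it with $E$ local gradient steps, and the server averages the results. To protect individual records, the clients clip per-record gradients and add Gaussian noise at each step. Secure aggregation (Bonawitz et al., 2017) then hides everything except the sum of the updates.

With one local step, the $Q$ noise vectors add up, so each client needs only a $1/Q$ share of the required variance. But FedAvg saves communication only when $E$ is large. The question is then how much the other clients' noise protects a record after that noise has passed through their nonlinear local training. The best available answer credits every local step with the noise of all $Q$ clients (Noble et al., 2022; Heikkilä, 2025). We show that this credit is not valid, and we find the largest one that is.

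Our question is motivated in part by an idea of Overman and Klabjan (2025), who study convergence and generalization rather than privacy. They regard all local steps of all clients as a single random increment of the server weights. They argue that this increment is approximately normal when there are many clients, and they observe that it is exactly normal for quadratic losses. For privacy, the analogous picture is that a round is *one* Gaussian mechanism. Its signal is the effect of a record at the end of local training, and its noise is the variance that survives local training. A central limit theorem cannot justify this picture, because privacy concerns rare events, finite $Q$, and all datasets at once. We use a coupling instead, and show that the picture is exact in the worst case.

We prove four results.

1. We determine the exact worst-case privacy of securely aggregated FedAvg against the server (Theorem 4.1 and Corollary 4.4).
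2. We give a one-dimensional convex counterexample to the published accounting (Example 5.2). With many clients, the worst case is approached even if all clients have the same loss (Theorem 5.3).
3. For Poisson-sampled batches, we give a bound that is tight as $Q\to\infty$. Existing accountants become valid after changing one number (Theorem 4.5).
4. If only the final model is released, the full factor $Q$ is recovered over many rounds for convex losses. For non-convex losses with long rounds, only a constant factor is gained (Theorem 4.6).

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the guarantees. Section 5 explains why local noise does not simply add up, and Section 6 describes the extremal losses. Proofs are in Appendix A.

## 2 Related Work

Distributed noise generation goes back to Dwork et al. (2006). Truex et al. (2019) combined it with several local steps, and Malekzadeh et al. (2021) noted that this combination needs its own privacy proof. Noble et al. (2022) gave an analysis for Gaussian noise, which Heikkilä (2025) extended to other noise distributions. In our notation, Theorem 4.6 of the latter paper implies that one full-batch round has Gaussian privacy parameter $\sqrt{E/Q}\,\Delta/\sigma$. This is the statement we disprove. Guarantees that rely only on a client's own noise, or on noise added after local training, are unaffected. Auddy et al. (2026) track sensitivity and noise through contractive local updates. We know of no earlier exact worst-case result for $Q,E\ge2$.

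For one machine, hiding intermediate iterates amplifies privacy for convex losses (Feldman et al., 2018; Altschuler and Talwar, 2022). Bok et al. (2024) obtained exact Gaussian privacy parameters for strongly convex losses, and our Lemma A.2 is a version of their shifted interpolation. For unrestricted non-convex losses, hiding iterates need not help (Annamalai, 2024). Gaussian mixtures like those in Theorem 4.5 were used for linear mechanisms by Choquette-Choo et al. (2024).

The single-machine couplings use noise to close a gap between two trajectories. We also need to *open* a prescribed gap, which is the subject of shift Harnack inequalities (Wang, 2014). Altschuler and Chewi (2024) proved sharp versions under curvature upper bounds, and Lemma A.3 is a pathwise form of that idea. Our contribution is to combine the two couplings across clients and to prove that the combination loses nothing.

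## 3 Round-Level Formulation

There are $Q\ge2$ clients and $R$ rounds. In round $t$, client $k$ starts from the server weights, $w^k_0=w(t-1)\in\mathbb R^d$, and computes

$$w^k_j=w^k_{j-1}-\eta\big(g_{k,t,j}(w^k_{j-1})+\sigma Z_{k,t,j}\big),\qquad j=1,\dots,E. \tag{1}$$

The $Z_{k,t,j}$ are independent standard normal vectors, and $w(0)$ is fixed. The measurable field $g_{k,t,j}$ is the client's batch gradient, possibly after clipping. Batches are fixed in advance, except in Section 4.3. The server learns only $w(t)=\frac1Q\sum_kw^k_E$.

Two neighboring datasets $D,D'$ differ in one record, which we place on client 1. Primes mark quantities under $D'$.

**Assumption 3.1.** The fields of clients $2,\dots,Q$ are the same under $D$ and $D'$, and $\|g_{1,t,j}(w)-g'_{1,t,j}(w)\|\le\Delta$ for all $w,t,j$.

**Assumption 3.2.** There are $L>0$ and $m\in[-L,L]$ with $\eta(L+m)\le2$ such that every field satisfies

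$$\Big\|g(w)-g(\tilde w)-\tfrac{L+m}{2}(w-\tilde w)\Big\|\le\tfrac{L-m}{2}\|w-\tilde w\|\qquad\text{for all }w,\tilde w.$$

Assumption 3.2 holds for the gradient of a loss whose Hessian lies between $mI$ and $LI$. Thus $m>0$ is the strongly convex case and $m=0$ is the convex case. For $m=-L$, it says only that $g$ is $L$-Lipschitz, and any $\eta$ is allowed. This last case includes clipped gradients of smooth per-record losses.

Let $\Phi$ be the standard normal distribution function. A pair of laws $(P,P')$ satisfies *$\mu$-Gaussian differential privacy* ($\mu$-GDP; Dong et al., 2022) if

$$P'(H)\le\Phi\big(\Phi^{-1}(P(H))+\mu\big)\qquad\text{for every event }H.$$

This says that the pair is no easier to distinguish than $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. Taking complements shows that the definition is symmetric.

Let $\mu_{\rm all}$ be the least $\mu$ such that the laws of $(w(1),\dots,w(R))$ under $D$ and $D'$ are $\mu$-GDP, for all dimensions and all fields obeying the assumptions. Define $\mu_{\rm final}$ in the same way for $w(R)$ alone.

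With the convention $0^0=1$, set

$$a=1-\eta m,\qquad b=\max\{1-\eta L,0\},\qquad A=\sum_{i=0}^{E-1}a^{2i},\qquad B=\sum_{i=0}^{E-1}b^{2i},\qquad V=(Q-1)B.$$

The factor $a$ bounds the growth of a record's effect in one step. The number $V$ measures how much of the other clients' noise must survive a round. We write $\tau=\eta LE$ for the length of a round in continuous time.

## 4 Privacy Guarantees

If $a\le1$, define

$$\Gamma=\frac{\big(\sum_{i=0}^{E-1}a^i\big)^2}{A+V}. \tag{2}$$

If $a>1$, define

$$\Gamma=\sum_{i=0}^{E-1}\min\{1,\lambda a^i\},\qquad\text{where }\lambda\in(0,1)\text{ solves }\quad\lambda V=\sum_{i=0}^{E-1}a^i(1-\lambda a^i)_+. \tag{3}$$

The root exists and is unique. The left side increases from zero, while the right side is nonincreasing, positive at $0$, and zero at $1$.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2,*

$$\mu_{\rm all}=\frac{\Delta}{\sigma}\sqrt{R\,\Gamma}.$$

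*The lower bound uses full gradients of losses that do not change between steps or rounds. It is attained in dimension one if $m\ge0$, and approached in dimension two if $m<0$.*

*Proof.* See Appendix A.3.

It is convenient to define the *effective number of clients* $Q_{\rm eff}=E/\Gamma$. Composition with the client's own noise corresponds to $Q_{\rm eff}=1$. The published accounting corresponds to $Q_{\rm eff}=Q$.

### 4.1 Convex loss functions

**Corollary 4.2.** *If $m=0$, then $Q_{\rm eff}=1+(Q-1)B/E$, which is less than $Q$ whenever $E\ge2$. If also $\eta L\le1$, then*

$$1+(Q-1)\frac{1-e^{-2\tau}}{2\tau}\;\le\;Q_{\rm eff}\;\le\;1+(Q-1)\min\Big\{1,\frac1\tau\Big\}.$$

*The left side is the limit of $Q_{\rm eff}$ as $E\to\infty$ with $\tau$ fixed.*

*Proof.* See Appendix A.4.

Clients can therefore take about $1/(\eta L)$ local steps and keep a constant fraction of the benefit of aggregation. Beyond that, each factor saved in communication is lost in the other clients' contribution to $Q_{\rm eff}$.

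### 4.2 Non-convex loss functions

**Corollary 4.3.** *If $m=-L$ and $\eta L\le1$, then*

$$Q_{\rm eff}\ge(Q-1)e^{-4\tau}\qquad\text{and}\qquad\Gamma\ge E-1-\frac{\log(3Q)}{2\log(1+\eta L)}.$$

*Proof.* See Appendix A.4.

Short rounds still benefit from aggregation. Once $\tau\gg\log Q$, however, $Q_{\rm eff}$ is close to one. With no smoothness assumption, the answer is simpler.

**Corollary 4.4.** *Under Assumption 3.1 alone,*

$$\mu_{\rm all}=\frac\Delta\sigma\sqrt{R\Big(E-1+\frac1Q\Big)}.$$

*The same value results if the fields must be sums of per-record gradients clipped at $\Delta$, neighbors differ by one added record, and dataset sizes are unrestricted.*

*Proof.* See Appendix A.4.

### 4.3 Sampled batches

Suppose that each record joins each batch independently with probability $p$, and that $D'$ adds one record to $D$. We require the assumptions to hold for every realization of the batches, with equal fields at steps that omit the added record. In a given round, let $S\subseteq\{1,\dots,E\}$ be the random set of steps that use this record. For $U>0$, put

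$$\psi_U(\alpha)=\mathbb E_S\,\Phi\bigg(\Phi^{-1}(\alpha)+\frac{\Delta}{\sigma\sqrt U}\sum_{j\in S}a^{E-j}\bigg).$$

**Theorem 4.5.** *Let $P,P'$ be the laws of the output of one round from a common starting point.*

1. *Every event $H$ satisfies $P'(H)\le\psi_V(P(H))$.*
2. *There are admissible fields such that, for each $\alpha\in(0,1)$, some event has $P(H)=\alpha$ and $P'(H)=\psi_{V+A}(\alpha)$.*
3. *The whole run is at least as private as $RE$ compositions of the Poisson-sampled Gaussian mechanism with rate $p$, sensitivity $\Delta$, and variance $\sigma^2V/A$.*

*Proof.* See Appendix A.5.

The variances in the first two parts have ratio $1+A/V$, which tends to one as $Q\to\infty$. By the third part, a standard accountant is valid once $Q$ is replaced by $(Q-1)B/A$.

### 4.4 Releasing only the final model

**Theorem 4.6.** *Let Assumptions 3.1 and 3.2 hold.*

1. *If $m=0$, then*
$$\max\Big\{\frac{RE}Q,\Gamma\Big\}\le\frac{\sigma^2\mu_{\rm final}^2}{\Delta^2}\le\frac{RE}{Q}+2\Gamma.$$
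2. *If $m=-L$ and $(1+\eta L)^{\lfloor E/2\rfloor}\ge Q$, then*
$$\frac{RE}8\le\frac{\sigma^2\mu_{\rm final}^2}{\Delta^2}\le RE.$$

*Proof.* See Appendix A.6.

For convex losses, the cost $\Gamma$ is thus paid in every round against the server, but at most twice against an observer of the final model.

## 5 On the Assumption That Local Noise Adds Up

The aggregated update need not be normal. Nevertheless, it hides a shift at least as well as a normal vector with covariance $\eta^2\sigma^2BI$ per client. This is the finite-sample substitute for normality behind our results.

**Theorem 5.1.** *Under Assumption 3.2, let $X$ be the sum of the final local weights of $n$ clients in one round, from a fixed starting point. For every $v\in\mathbb R^d$, the laws of $X$ and $X+v$ are $\|v\|/(\eta\sigma\sqrt{nB})$-GDP.*

*Proof.* See Appendix A.1.

Here $B$ cannot be replaced by $E$, since a client's later steps can erase its earlier noise.

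**Example 5.2.** Let $d=R=1$ and $w(0)=0$. Use full-batch sums of gradients clipped at $\Delta$. Each of clients $2,\dots,Q$ holds $n$ records with loss $w^2/(2n\eta)$. Client 1 holds records with constant loss, and $D'$ adds a record with loss $-\Delta w$.

Outside an event of probability at most $2QE\exp(-n^2\Delta^2/(2\sigma^2))$, every noise variable satisfies $\sigma|Z|\le n\Delta$. Clipping is then inactive, and for $k\ge2$ each step cancels the previous iterate: $w^k_j=-\eta\sigma Z_{k,1,j}$. Up to this error in total variation, $Qw(1)/\eta$ has law

$$\mathcal N\big(0,\sigma^2(E+Q-1)\big)\text{ under }D,\qquad\mathcal N\big(E\Delta,\sigma^2(E+Q-1)\big)\text{ under }D'.$$

We have $E^2/(E+Q-1)>E/Q$ whenever $Q,E\ge2$. Hence the parameter $\sqrt{E/Q}\,\Delta/\sigma$ is violated for large $n$.

Take $Q=E=100$, $\Delta=\sigma$, and $n=10$. The published bound says that any membership test has average error above $0.3$. A threshold test has error about $0.0002$.

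The published argument applies adaptive composition to the per-step sums (Heikkilä, 2025, Lemma 4.4). Composition requires each sum to be private conditionally on the earlier *sums*. What is verified is privacy conditionally on the clients' *local iterates*. The earlier sums do not determine those iterates, whose conditional law depends on the data.

The clients in Example 5.2 have different curvatures. In the usual calibration, where $\sigma$ is proportional to $1/\sqrt Q$, this heterogeneity is unnecessary.

**Theorem 5.3.** *Fix $\eta,m,L,E,\Delta,\sigma_0$, and let $R=1$ and $\sigma=\sigma_0/\sqrt Q$. There are admissible instances in which all clients have the same loss under $D$, and whose least GDP parameter is $(1-o(1))\mu_{\rm all}$ as $Q\to\infty$.*

*Proof.* See Appendix A.7.

## 6 The Quadratic Case

The remaining lower bounds come from scalar quadratic losses. Choose $\theta_1,\dots,\theta_E\ge0$ and $\beta\ge0$. At local step $j$, give client 1 the field $(1-\theta_j)w/\eta$ under $D$, and subtract $\Delta$ from it under $D'$. Give the other clients the field $(1-\beta)w/\eta$, and start from $w(0)=0$. Set $\omega_0=1$ and $\omega_i=\theta_E\theta_{E-1}\cdots\theta_{E-i+1}$, and let

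$$\gamma=\frac{\big(\sum_{i<E}\omega_i\big)^2}{\sum_{i<E}\omega_i^2+(Q-1)\sum_{i<E}\beta^{2i}},\qquad q=\frac{\omega_E+(Q-1)\beta^E}{Q}.$$

Here and below, sums over $i<E$ start at $i=0$.

**Lemma 6.1.** *In this instance, the least GDP parameter of the whole run is $(\Delta/\sigma)\sqrt{R\gamma}$. That of the final model is at least $(\Delta/\sigma)\sqrt\gamma$, and equals $(\Delta/\sigma)\sqrt{R\gamma}$ if $q=1$.*

*Proof.* See Appendix A.2.

When $m\ge0$, the worst case has $\theta_j=a$ and $\beta=b$. When $m<0$ and rounds are long, client 1 first accumulates evidence on a flat loss. It then uses negative curvature to magnify that evidence beyond the other clients' noise. One extra coordinate lets a fixed loss follow this schedule.

**Lemma 6.2.** *Let $m<0$, $\theta_j\in[1,a]$, and $\beta\in[b,1]$. There are instances on $\mathbb R^2$, with fixed losses that have bounded gradients and satisfy Assumptions 3.1 and 3.2, whose first server coordinates converge in law to the run above under both datasets. Consequently, the values in Lemma 6.1 are lower bounds on $\mu_{\rm all}$ and $\mu_{\rm final}$, respectively.*

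*Proof.* See Appendix A.2.

## 7 Conclusion

Against the server, a round of securely aggregated FedAvg is in the worst case exactly one Gaussian mechanism, with parameter $\sqrt\Gamma\,\Delta/\sigma$. For convex or non-convex smooth losses, a constant fraction of the benefit of many clients remains only while rounds last $O(1/(\eta L))$ steps. Three things remain open: the exact sampled guarantee at finite $Q$, the exact constant for the final model, and the corresponding guarantees for discrete noise.

## Impact Statement

A system that credits every local step with the noise of all clients may report a stronger privacy guarantee than it provides. The bounds above allow such systems to be recalibrated.

## References

- Altschuler, J. M. and Chewi, S. Shifted composition II: Shift Harnack inequalities and curvature upper bounds. arXiv:2401.00071, 2024.
- Altschuler, J. M. and Talwar, K. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.
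- Annamalai, M. S. M. S. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. AISec, 2024.
- Auddy, A., Peng, X., and Paul, S. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.
- Bok, J., Su, W., and Altschuler, J. M. Shifted interpolation for differential privacy. ICML, 2024.
- Bonawitz, K. et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.
- Choquette-Choo, C. A., Ganesh, A., Steinke, T., and Thakurta, A. Privacy amplification for matrix mechanisms. ICLR, 2024.
- Dong, J., Roth, A., and Su, W. J. Gaussian differential privacy. Journal of the Royal Statistical Society B, 84(1), 2022.
- Dwork, C., Kenthapadi, K., McSherry, F., Mironov, I., and Naor, M. Our data, ourselves: Privacy via distributed noise generation. EUROCRYPT, 2006.
- Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. Privacy amplification by iteration. FOCS, 2018.
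- Heikkilä, M. A. On using secure aggregation in differentially private federated learning with multiple local steps. TMLR, 2025. arXiv:2407.19286.
- Malekzadeh, M. et al. Dopamine: Differentially private federated learning on medical data. arXiv preprint, 2021.
- McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- Noble, M., Bellet, A., and Dieuleveut, A. Differentially private federated learning on heterogeneous data. AISTATS, 2022.
- Overman, T. and Klabjan, D. Continuous-time analysis of federated averaging. arXiv preprint, 2025.
- Truex, S. et al. A hybrid approach to privacy-preserving federated learning. AISec, 2019.
- Wang, F.-Y. Integration by parts formula and shift Harnack inequality for stochastic equations. Annals of Probability, 42(3), 2014.

## A Proofs

We use three facts from Dong et al. (2022).

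- Applying the same map to both laws preserves privacy.
- The pair $\mathcal N(0,I)$, $\mathcal N(u,I)$ is $\|u\|$-GDP.
- If, given any value of the earlier outputs, the $i$-th output is at least as private as a fixed pair of laws, then the whole sequence is at least as private as the product of those pairs. In particular, conditionally $c_i$-GDP outputs are jointly $(\sum_ic_i^2)^{1/2}$-GDP.

For the upper bounds, write $x=w/(\eta\sigma)$ and $\delta=\Delta/\sigma$, and change the sign of the noise. Suppressing client and round indices, (1) becomes

$$x_j=T_j(x_{j-1})+Z_j,\qquad T_j(x)=x-g_j(\eta\sigma x)/\sigma.$$

On client 1 we have $\|T_j(x)-T'_j(x)\|\le\delta$. Put $\kappa_0=1-\eta(L+m)/2\in[0,1]$ and $\kappa_1=\eta(L-m)/2$. Assumption 3.2 gives

$$\|T_j(x)-T_j(y)-\kappa_0(x-y)\|\le\kappa_1\|x-y\|. \tag{4}$$

Since $\kappa_0+\kappa_1=a$, each $T_j$ is $a$-Lipschitz. Also $\kappa_0-\kappa_1=1-\eta L$.

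### A.1 Coupling lemmas and proof of Theorem 5.1

Let $Z=(Z_1,\dots,Z_N)$ consist of independent standard normal vectors. Call $u=(u_1,\dots,u_N)$ *predictable* if each $u_i$ is a measurable function of $Z_1,\dots,Z_{i-1}$.

**Lemma A.1.** *Let $u$ be predictable, with $\|u_i\|\le c_i$ for constants $c_i$. If measurable maps $M,M'$ satisfy $M'(Z+u)=M(Z)$, then the laws of $M(Z)$ and $M'(Z)$ are $(\sum_ic_i^2)^{1/2}$-GDP.*

*Proof.* Put $Y=Z+u$. By induction, $Z_1,\dots,Z_{i-1}$ are functions of $Y_1,\dots,Y_{i-1}$, and hence so is $u_i$. Given its past, $Y_i$ therefore has law $\mathcal N(u_i,I)$. By composition, the laws of $Y$ and $Z$ are $(\sum_ic_i^2)^{1/2}$-GDP. Apply $M'$ to both. ∎

We call $\sum_ic_i^2$ the *cost* of the shift. The next two lemmas compare trajectories

$$x_j=T_j(x_{j-1})+Z_j,\qquad x'_j=T'_j(x'_{j-1})+Z_j+u_j.$$

Both hold for every value of the noise. In both, $u_j$ is chosen without knowledge of $Z_j,\dots,Z_E$.

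**Lemma A.2 (closing a gap).** *Let $T_j$ be $a$-Lipschitz, let $\sup_x\|T_j(x)-T'_j(x)\|\le\delta_j$, and let $\|x_0-x'_0\|\le\rho_0$. Suppose $c_j\ge0$ and $\rho_j:=a\rho_{j-1}+\delta_j-c_j\ge0$ for all $j$. Then there are shifts with $\|u_j\|\le c_j$ and $\|x_j-x'_j\|\le\rho_j$.*

*Proof.* By induction, $y_j=T_j(x_{j-1})-T'_j(x'_{j-1})$ has norm at most $a\rho_{j-1}+\delta_j$. Let $u_j$ be the projection of $y_j$ onto the ball of radius $c_j$ about the origin. Then

$$\|x_j-x'_j\|=\|y_j-u_j\|=(\|y_j\|-c_j)_+\le\rho_j.\qquad∎$$

**Lemma A.3 (opening a gap).** *Let $T'_j=T_j$ satisfy (4), and let $x'_0=x_0$. For any vector $v$ given in advance, there are shifts with $\|u_j\|\le b^{E-j}\|v\|/B$ and $x'_E=x_E+v$.*

*Proof.* Set $\alpha_j=B^{-1}b^{E-j}\sum_{i<j}b^{2i}$. Since $0\le b\le1$,

$$0=\alpha_0\le\alpha_1\le\dots\le\alpha_E=1,\qquad\alpha_j-b\alpha_{j-1}=b^{E-j}/B.$$

Choose

$$u_j=\alpha_jv-\big[T_j(x_{j-1}+\alpha_{j-1}v)-T_j(x_{j-1})\big].$$

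Induction gives $x'_j=x_j+\alpha_jv$. By (4) and $\alpha_j\ge\kappa_0\alpha_{j-1}$,

$$\|u_j\|\le(\alpha_j-\kappa_0\alpha_{j-1}+\kappa_1\alpha_{j-1})\|v\|=\big(\alpha_j-(1-\eta L)\alpha_{j-1}\big)\|v\|.$$

If $b>0$, then $1-\eta L=b$. If $b=0$, then $\alpha_{j-1}=0$ for all $j\le E$. In both cases, the right side is $b^{E-j}\|v\|/B$. ∎

*Proof of Theorem 5.1.* Apply Lemma A.3 to each of the $n$ clients with the vector $v/(n\eta\sigma)$. Then $X(Z+u)=X(Z)+v$. Since $\sum_jb^{2(E-j)}=B$, the cost is $\|v\|^2/(\eta^2\sigma^2nB)$. Lemma A.1 finishes the proof. ∎

### A.2 Proofs of Lemmas 6.1 and 6.2

*Proof of Lemma 6.1.* Put $y_t=Qw(t)/(\eta\sigma)$. Unrolling the local recursions gives

$$y_t=qy_{t-1}+\mathbf 1_{D'}\,\delta\sum_{i<E}\omega_i+\xi_t.$$

The $\xi_t$ are independent centered normal variables whose variance is the denominator of $\gamma$. The run is in bijection with the independent variables $y_t-qy_{t-1}$, so its parameter is $\delta\sqrt{R\gamma}$. The last value $y_R$ is normal, with parameter

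$$\delta\sqrt\gamma\;\frac{\sum_{t=0}^{R-1}q^t}{\big(\sum_{t=0}^{R-1}q^{2t}\big)^{1/2}}.$$

The fraction is at least $1$ because $q\ge0$. It equals $\sqrt R$ when $q=1$. ∎

*Proof of Lemma 6.2.* Write $w=(z,s)$ and start from $w(0)=0$. The coordinate $s$ will count local steps. Choose a smooth, compactly supported $h:\mathbb R\to[0,|m|]$ with $h(j-1)=(\theta_j-1)/\eta$ for $j=1,\dots,E$. For large $K$, define the client losses

$$F_1(z,s)=\Big(1-\frac1K\Big)\,h\Big(\frac{s}{\eta K^3}\Big)K^2\cos\frac zK-K^3s,\qquad F'_1=F_1-\Delta z,$$

$$F_k(z,s)=\frac{1-\beta}{\eta}K^2\log\cosh\frac zK+\frac{K^3s}{Q-1}\qquad(k\ge2).$$

All gradients are bounded, and Assumption 3.1 holds. Uniformly in $(z,s)$,

$$|\partial_{zz}F_1|\le(1-1/K)|m|,\qquad\partial_{zs}F_1=O(K^{-2}),\qquad\partial_{ss}F_1=O(K^{-4}).$$

For large $K$, the Hessians of $F_1$ and $F'_1$ therefore have eigenvalues in $[-|m|,|m|]\subseteq[m,L]$. The other Hessians have eigenvalues in $[0,(1-b)/\eta]\subseteq[m,L]$. Hence Assumption 3.2 holds.

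Fix the noise and let $K\to\infty$. We have $\partial_sF_1=-K^3+O(1/K)$. By induction over steps and rounds, after $j$ local steps $s/(\eta K^3)$ tends to $j$ on client 1 and to $-j/(Q-1)$ on the others. After averaging, it tends to $0$ again.

At local step $j$, it follows that $\partial_zF_1\to(1-\theta_j)z/\eta$ and $\partial_zF_k\to(1-\beta)z/\eta$, uniformly on bounded sets of $z$. All first coordinates therefore converge almost surely to those of the quadratic instance.

The parameters in Lemma 6.1 are witnessed by half-space events. Their boundaries have probability zero under the limiting laws, so their probabilities converge. This gives the lower bounds. ∎

### A.3 Proof of Theorem 4.1

If $a\le1$, let $\omega_i=a^i$ and $\lambda=\sum_{i<E}a^i/(A+V)$. If $a>1$, take $\lambda$ from (3) and let $\omega_i=\min\{a^i,1/\lambda\}$. In both cases, $\omega_0=1$ and

$$\lambda V=\sum_{i<E}a^i(1-\lambda\omega_i)=\sum_{i<E}\omega_i(1-\lambda\omega_i). \tag{5}$$

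The second equality holds because $\omega_i\ne a^i$ only when $\lambda\omega_i=1$. Both (2) and (3) say that $\Gamma=\lambda\sum_{i<E}\omega_i$. Rearranging (5) therefore gives

$$\Gamma=\lambda^2\Big(\sum_{i<E}\omega_i^2+V\Big)=\frac{\big(\sum_{i<E}\omega_i\big)^2}{\sum_{i<E}\omega_i^2+V}. \tag{6}$$

**Upper bound.** Order the noise vectors by round, then by client, then by local step. Within a round, all noise of client 1 thus comes first. This order is available because clients do not interact during a round.

Consider a round that starts from the same server weights under both datasets. Apply Lemma A.2 to client 1 with

$$\rho_0=0,\qquad\delta_j=\delta,\qquad c_j=\delta\lambda\omega_{E-j}.$$

By (5), the recursion for $\rho_j$ ends at $\rho_E=\delta\lambda V>0$. We must check that every $\rho_j$ is nonnegative.

- If $a>1$, this follows from $c_j\le\delta$.
- If $a\le1$, the $c_j$ are nondecreasing. At a first index with $\rho_j<0$, we would have $c_j>\delta$. All later $\rho$'s would then be negative, contradicting $\rho_E>0$.

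The remaining gap $v=x^1_E-x'^{\,1}_E$ satisfies $\|v\|\le\delta\lambda V$. It is determined by noise that precedes this round's noise on clients $2,\dots,Q$. Apply Lemma A.3 to each of those clients with the vector $v/(Q-1)$. All shifts are predictable, and

$$\sum_kx'^{\,k}_E=\sum_kx^k_E.$$

By (6), the cost of the round is

$$\delta^2\lambda^2\sum_{i<E}\omega_i^2+(Q-1)\sum_{j=1}^E\Big(\frac{b^{E-j}\,\delta\lambda V}{(Q-1)B}\Big)^2=\delta^2\lambda^2\Big(\sum_{i<E}\omega_i^2+V\Big)=\delta^2\Gamma.$$

The next round again starts from equal server weights, so the construction can be repeated. The shifted run on $D'$ then has the same server weights as the unshifted run on $D$ in every round. Lemma A.1 gives $\mu_{\rm all}\le\delta\sqrt{R\Gamma}$.

**Lower bound.** Take $\beta=b$ in Section 6.

If $m\ge0$, take $\theta_j=a$. The losses are fixed quadratics with curvatures $m$ and $\min\{L,1/\eta\}$. Both lie in $[m,L]$, because $\eta m\le1$.

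If $m<0$, take $\theta_{E-i+1}=\omega_i/\omega_{i-1}\in[1,a]$ for $i=1,\dots,E$, and use Lemma 6.2.

In either case, (6) gives $\gamma=\Gamma$. Lemma 6.1 gives $\mu_{\rm all}\ge\delta\sqrt{R\Gamma}$. ∎

### A.4 Proofs of Corollaries 4.2–4.4

*Corollary 4.2.* With $a=1$, (2) gives $\Gamma=E^2/(E+V)$. Since $b<1$, we have $B<E$ for $E\ge2$.

Now let $\epsilon=\eta L\le1$. Then

$$B=\frac{1-(1-\epsilon)^{2E}}{\epsilon(2-\epsilon)},\qquad\text{so}\qquad\frac{1-e^{-2\tau}}{2\tau}\le\frac BE\le\min\Big\{1,\frac1\tau\Big\}. \tag{7}$$

The formula for $B$ also gives the stated limit. ∎

*Corollary 4.3.* Here $a=1+\epsilon$, so $\omega_i\le a^i\le e^\tau$ for $i<E$. By (6), $\Gamma\le E^2e^{2\tau}/V$. By (7), $B\ge Ee^{-2\tau}$. These give the first claim.

Let $J\ge1$ be the number of indices $i<E$ with $\lambda a^i<1$. By (3),

$$\Gamma\ge E-J,\qquad\lambda\Big(V+\sum_{i<J}a^{2i}\Big)=\sum_{i<J}a^i.$$

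The inequality $\lambda a^{J-1}<1$ now gives

$$V>a^{J-1}\sum_{i<J}a^i-\sum_{i<J}a^{2i}=\frac{(a^J-1)(a^{J-1}-1)}{a^2-1}\ge\frac{a\,(a^{J-1}-1)^2}{a^2-1}.$$

Since $V\le(Q-1)/(\epsilon(2-\epsilon))$,

$$(a^{J-1}-1)^2\le(Q-1)\frac{2+\epsilon}{(2-\epsilon)(1+\epsilon)}\le\frac32(Q-1).$$

By Cauchy–Schwarz, $a^{J-1}\le1+\sqrt{3(Q-1)/2}\le\sqrt{3Q}$. Taking logarithms gives the second claim. ∎

*Corollary 4.4.* For the upper bound, shift the noise of client 1 by $T_j(x_{j-1})-T'_j(x_{j-1})$ at each step $j<E$. Its two trajectories then agree through step $E-1$.

Let $y=T_E(x^1_{E-1})-T'_E(x^1_{E-1})$, so that $\|y\|\le\delta$. Shift the last noise vector of every client by $y/Q$. The two sums agree, at cost $\delta^2(E-1+1/Q)$ per round. Apply Lemma A.1.

For the lower bound, use Theorem 4.1 with $m=-L$ and $\eta L\ge Q-1$. Then $a\ge Q$, $b=0$, and $V=Q-1$. The root in (3) is $\lambda=1/Q$, so $\Gamma=E-1+1/Q$.

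The losses from Lemma 6.2 have bounded gradients. Each can therefore be split into finitely many equal records with gradient norm at most $\Delta$. The added record has loss $-\Delta z$. Clipping at $\Delta$ changes none of these gradients. ∎

### A.5 Proof of Theorem 4.5

**Part 1.** Let $\mathcal B$ denote the sampling decisions for all records other than the added one. Then $\mathcal B$ is independent of $S$, and the output under $D$ does not depend on $S$.

Fix $\mathcal B$ and $S$. Apply Lemma A.2 to client 1 with $\rho_0=0$, $\delta_j=\delta\mathbf 1_{j\in S}$, and $c_j=0$. Its final gap is at most $\delta\sum_{j\in S}a^{E-j}$. Let the other clients absorb this gap as in Appendix A.3. The conditional laws are then $\mu_S$-GDP, where

$$\mu_S=\frac{\delta}{\sqrt V}\sum_{j\in S}a^{E-j}.$$

Averaging over $S$ gives $P'(H\mid\mathcal B)\le\psi_V(P(H\mid\mathcal B))$.

For $\mu\ge0$, the map $\alpha\mapsto\Phi(\Phi^{-1}(\alpha)+\mu)$ has the nonincreasing derivative $\exp(-\mu\Phi^{-1}(\alpha)-\mu^2/2)$. Hence $\psi_V$ is concave, and Jensen's inequality removes the conditioning on $\mathcal B$.

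**Part 2.** Take the quadratic fields of Section 6 with $\theta_j=a$ and $\beta=b$, independently of $\mathcal B$. Give the added record the loss $-\Delta w$. Then $Qw(1)/(\eta\sigma)$ has law $\mathcal N(0,V+A)$ under $D$. Under $D'$, it is shifted by the independent amount $\delta\sum_{j\in S}a^{E-j}$. Upper half-lines give the required events.

**Part 3.** The mixture $\mathbb E_S\,\mathcal N(\mu_S,1)$ has a nondecreasing likelihood ratio with respect to $\mathcal N(0,1)$. By the Neyman–Pearson lemma, $\psi_V$ is the optimal power function for this pair. By Part 1, a round is at least as private as this pair.

Now let $N_1,\dots,N_E$ be independent standard normal variables, and set

$$Y_j=\delta\,\mathbf 1_{D'}\mathbf 1_{j\in S}+\sqrt{V/A}\,N_j.$$

These are $E$ independent sampled Gaussian mechanisms with the stated parameters, rescaled by $1/\sigma$. The statistic $\sum_ja^{E-j}Y_j/\sqrt V$ has exactly the two laws above. A round is therefore at least as private as $(Y_1,\dots,Y_E)$.

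Finally, composition applies across rounds, because the released history determines every client's starting point. ∎

### A.6 Proof of Theorem 4.6

**Part 1, upper bound.** The case $R=1$ is Theorem 4.1, so let $R\ge2$. Here $a=1$. We let the two runs keep a server gap of at most $\bar\rho=\delta E/Q$ until the last round.

*First round.* Use no shifts. Client 1 ends with gap at most $\delta E$, and the others with gap zero. The server gap is at most $\bar\rho$.

*Rounds $2,\dots,R-1$.* Apply Lemma A.2 to every client with $\rho_0=\bar\rho$ and $c_j=\delta/Q$. For $k\ge2$, we have $\delta_j=0$ and $\rho_j=\delta(E-j)/Q$, which ends at zero. For client 1, we have $\delta_j=\delta$ and $\rho_E=\delta E$. The server gap is again at most $\bar\rho$. Each such round costs $\delta^2E/Q$.

*Last round.* Introduce intermediate trajectories that start from the server weights of the $D'$ run but use the fields of $D$. Lemma A.2, with $\delta_j=0$ and $c_j=\delta/Q$, gives shifts $u$ under which they end exactly where the $D$ trajectories end. These shifts cost $\delta^2E/Q$.

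Next, apply the one-round construction of Appendix A.3 to the intermediate trajectories, with $Z+u$ as their noise. That construction holds for every value of the noise. It gives further predictable shifts $\tilde u$, of cost $\delta^2\Gamma$, under which the $D'$ trajectories have the same sum. The combined shift $u+\tilde u$ costs at most $2\delta^2E/Q+2\delta^2\Gamma$.

The final models agree, and the total cost is at most $\delta^2(RE/Q+2\Gamma)$. Apply Lemma A.1.

**Part 1, lower bound.** Use Lemma 6.1 with $\theta_j=1$. Taking $\beta=1$ gives $q=1$ and $\gamma=E/Q$. Taking $\beta=b$ gives $\gamma=\Gamma$.

**Part 2.** The upper bound follows from Corollary 4.4.

For the lower bound, take $\beta=b$ and $W=Q-(Q-1)b^E$. Since $ab\le1$ and $a^E\ge Q$, we have $b^E\le1/Q$. Thus $Q-1\le W\le Q$.

Choose $\theta_j\in[1,a]$ so that $\omega_i=\min\{a^i,W\}$. Then $\omega_i=W$ for all $i\ge\lfloor E/2\rfloor$, and in particular $q=1$. Moreover,

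$$\sum_{i<E}\omega_i\ge\frac{EW}2,\qquad\sum_{i<E}\omega_i^2\le EW^2,\qquad V\le(Q-1)E\le EW^2.$$

Hence $\gamma\ge E/8$. Lemmas 6.1 and 6.2 complete the proof. ∎

### A.7 Proof of Theorem 5.3

Let $d=1$, $w(0)=0$, and $r=Q^{-1/4}$. Write $\Pi_r$ for the projection onto $[-r,r]$. Under $D$, give every client the loss with derivative

$$g(w)=mw+\big(\min\{L,1/\eta\}-m\big)\Pi_r(w).$$

Its slopes lie in $[m,L]$. Under $D'$, client 1 uses $g-\Delta$. The noiseless step for $g$ is

$$w\mapsto aw-(a-b)\Pi_r(w),$$

which equals $bw$ on $[-r,r]$.

Since $\sigma=\sigma_0/\sqrt Q$, a union bound shows that all $QE$ noise variables satisfy $\eta\sigma|Z|\le r/E$ with probability tending to one. On that event, every client using $g$ stays in $[-r,r]$ and follows the linear recursion with multiplier $b$. Therefore $\sum_{k\ge2}w^k_E$ converges in law to $\mathcal N(0,\eta^2\sigma_0^2B)$.

Under $D$, the endpoint $w^1_E$ tends to $0$ in probability. Under $D'$, it tends to $\eta\Delta\sum_{i<E}a^i$, because $|\Pi_r|\le r\to0$. Testing a half-line shows that the least GDP parameters $\mu_Q$ of these instances satisfy

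$$\liminf_{Q\to\infty}\mu_Q\ge\frac{\Delta\sum_{i<E}a^i}{\sigma_0\sqrt B}.$$

On the other hand, Theorem 4.1 and (6) give

$$\mu_Q\le\mu_{\rm all}\le\frac{\Delta\sum_{i<E}a^i}{\sigma\sqrt V}=\sqrt{\frac{Q}{Q-1}}\;\frac{\Delta\sum_{i<E}a^i}{\sigma_0\sqrt B}.$$

Thus $\mu_Q/\mu_{\rm all}\to1$. ∎
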